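# A SHARP TRADE-OFF BETWEEN CONTINUITY AND MONOTONICITY IN GENERALIZED QUASI-VARIATIONAL INEQUALITIES FOR BOUNDED OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence theorems for pseudo-monotone type II operators combine upper hemi-continuity along lines with a Knaster–Kuratowski–Mazurkiewicz (KKM) hypothesis on all finite sets. We assume instead upper hemi-continuity along $k$-dimensional flats, $k\ge1$, and the KKM hypothesis on sets of at most $m$ points. Consider operators with bounded range and compact convex values on a convex body in $\mathbb R^n$, and continuous constraint maps with compact convex values. We prove that the two assumptions guarantee a solution of the generalized quasi-variational inequality if and only if $k+m\ge n+1$. On compact convex sets in normed spaces, $k=1$ suffices when the KKM hypothesis holds for all $m$. On the Hilbert cube no single $m$ suffices, even with continuity along all finite-dimensional flats.

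*2020 Mathematics Subject Classification:* 47H04, 47H05, 47J20, 49J40, 54C60.

*Keywords:* Generalized quasi-variational inequalities, upper hemi-continuous operators, pseudo-monotone type II operators, KKM condition.

## 1. Introduction

Let $G$ be a real normed space and $A$ a nonempty convex subset of $G$. We call a triple $(J,g,L)$ *admissible* if

- $J:A\to2^{G^*}$ has nonempty weak\*-compact convex values, and $J(A)$ is norm bounded;
- $g:A\to\mathbb R$ is convex and Lipschitz;
- $L:A\to2^A$ has nonempty compact convex values, and is both upper and lower semi-continuous.

The generalized quasi-variational inequality asks for $\hat b\in A$ and $\hat w\in J(\hat b)$ such that
$$
\hat b\in L(\hat b),\qquad \langle\hat w,\hat b-a\rangle+g(\hat b)-g(a)\le0\quad\text{for all }a\in L(\hat b).\tag{1.1}
$$

There are two classical routes to a solution. In $\mathbb R^n$, upper semi-continuity of $J$ is enough on compact sets, and no monotonicity is needed (Hartman and Stampacchia [15], Chan and Pang [4]). For monotone operators one can work with continuity along line segments (Browder [3], Shih and Tan [19]).

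Chowdhury's theorems on pseudo-monotone type II operators [5], which continue [6, 8], follow the second route. Put
$$
T(b,a)=\min_{u\in J(a)}\langle u,b-a\rangle+g(b)-g(a).
$$
The type II property requires $\limsup T(b_\alpha,a)\ge T(b,a)$ along certain nets $b_\alpha\to b$. For admissible triples and the norm topology this is automatic, because $T(\cdot,a)$ is Lipschitz. Two other hypotheses of [5] do the work, and each belongs to a natural scale. A *flat* means an affine subspace.

**(H$_k$)** For every flat $E$ of dimension at most $k$ and every $p\in G$, the function $b\mapsto\max_{w\in J(b)}\langle w,p\rangle$ is upper semi-continuous on $A\cap E$.

**(K$_m$)** For every nonempty $B\subset A$ with at most $m$ points, every $b\in co(B)$ and every $h\in G^*$, there is $a\in B$ with $T(b,a)+\langle h,b-a\rangle\le0$.

Condition (H$_1$) is upper hemi-continuity along line segments. Hypothesis (8) of [5, Theorem 3.2] amounts to (K$_m$) for all $m$. Here we read that hypothesis with the test point in $B$ and allowed to depend on the multipliers, which is what the minimax argument of [5] uses. As printed it allows any test point in $A$, and is then satisfied by $b$ itself.

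Condition (K$_1$) always holds. For $g=0$, Lemma 2.1 below shows that (K$_2$) is the following weak form of monotonicity:
$$
\text{for all }a,b\in A\text{ there exist }u\in J(a),\ w\in J(b)\text{ with }\langle u-w,a-b\rangle\ge0.\tag{1.2}
$$
For single-valued $J$ this is monotonicity, which implies every (K$_m$); compare [1]. For set-valued $J$ the conditions are different.

We ask whether continuity along larger flats can replace the KKM hypothesis on larger sets, and at what rate. Theorems 3.1 and 4.3 give the exact answer.

> *Let $A\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $1\le k\le n$ and $m\ge1$. Problem (1.1) is solvable for every admissible triple satisfying (H$_k$) and (K$_m$) if and only if $k+m\ge n+1$.*

For $g=0$, the case $(k,m)=(n,1)$ is the classical result of [4]. At the other end, continuity along lines needs the KKM hypothesis on $n$ points only, one fewer than the vertices of a full-dimensional simplex. The existence theorem also covers non-compact sets under a coercivity condition. Theorems 3.2 and 4.4 treat infinite dimensions.

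The other existence theorems known to us, for example those in [2, 7, 11, 12, 13], use semi-continuity or closedness conditions in the full topology of $A$, generalized monotonicity, or intersection conditions on all finite sets. We know of no earlier result relating the dimension of the flats to the number of test points. Example 3.3 gives an operator covered by our theorem which fails the full KKM hypothesis and contains no operator with closed graph and nonempty values.

Several tools are borrowed. We remove the constraint by exact penalization, as in Clarke [10], and we work with a relation with open graph, as do Shafer and Sonnenschein [18]. Covers by a few families of disjoint open sets are standard in dimension theory [17]. The counterexamples descend from the classical discontinuous functions that are continuous on every line (see [9]), and they use the subspace-evasive varieties of Dvir and Lovett [14].

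## 2. Preliminaries

Throughout this section $(J,g,L)$ is admissible. We first show that (K$_m$) is an $m$-point version of the $0$-diagonal concavity of Zhou and Chen [20].

**Lemma 2.1.** *Condition (K$_m$) holds if and only if*
$$
\sum_{i=1}^m\lambda_iT(b,a_i)\le0\tag{2.1}
$$
*for every convex combination $b=\sum_{i=1}^m\lambda_ia_i$ of points of $A$.*

*Proof.* Since $\sum\lambda_i\langle h,b-a_i\rangle=0$, inequality (2.1) implies (K$_m$).

Conversely, suppose that (2.1) fails. Keep $b$ fixed, and maximize $\sum\lambda_iT(b,a_i)$ over the polytope of probability vectors $\lambda$ with $\sum\lambda_ia_i=b$. The maximum $\kappa>0$ is attained at a vertex. At a vertex, the points $a_i$ with $\lambda_i>0$ form an affinely independent set $B$.

Choose a continuous affine function $\ell$ on $G$ with $\ell(a)=T(b,a)-\kappa$ for $a\in B$. Then $\ell(b)=0$, so $\ell(a)=\langle h,a-b\rangle$ for some $h\in G^*$. Thus $T(b,a)+\langle h,b-a\rangle=\kappa>0$ for all $a\in B$, and (K$_m$) fails. $\square$

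Fix a constant $c>c_0:=\sup_{u\in J(A)}\|u\|+\operatorname{Lip}(g)$. Then $T(\cdot,a)$ is $c$-Lipschitz. For $b,x\in A$ put
$$
g_b(x)=g(x)+c\,d(x,L(b)),\qquad S(b,x)=\min_{w\in J(b)}\langle w,b-x\rangle+g_b(b)-g_b(x),
$$
where $d$ denotes distance. The function $g_b(x)$ is convex in $x$, and it is jointly continuous because $L$ is continuous. The function $S(b,\cdot)$ is concave.

We shall use Kneser's minimax theorem [16]. Let $X$ be a nonempty convex set and $W$ a nonempty compact convex set in a Hausdorff topological vector space. If $f:X\times W\to\mathbb R$ is concave in $x$, and convex and lower semi-continuous in $w$, then $\min_w\sup_xf=\sup_x\min_wf$.

**Lemma 2.2.** *If $S(b,x)\le0$ for all $x\in A$, then $b$ solves (1.1).*

*Proof.* Let $x$ be a point of $L(b)$ nearest to $b$. Then $0\ge S(b,x)\ge(c-c_0)\|b-x\|$, so $b\in L(b)$. The hypothesis now gives
$$
\sup_{x\in L(b)}\ \min_{w\in J(b)}\big[\langle w,b-x\rangle+g(b)-g(x)\big]\le0,
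$$
and Kneser's theorem provides $\hat w$. $\square$

The set $\{S>0\}$ need not be open. The next lemma enlarges it to an open set on which (K$_m$) can still be used. Let $\Omega$ be the set of pairs $(b,x)\in A\times A$ for which there exist $a\in A$ and $t>0$ with
$$
\min_{u\in J(a)}\langle u,b-a\rangle+g_b(b)-g_b(a)>2c\,\|a-b-t(x-b)\|.\tag{2.2}
$$

**Lemma 2.3.**

(i) *The set $\Omega$ is open in $A\times A$.*

(ii) *If (H$_1$) holds and $S(b,x)>0$, then $(b,x)\in\Omega$.*

(iii) *If (K$_m$) holds and $(b,x_i)\in\Omega$ for $i=1,\dots,m$, then $b\notin co\{x_1,\dots,x_m\}$.*

*Proof.* (i) For fixed $a$ and $t$, both sides of (2.2) are continuous in $(b,x)$.

(ii) Take $a=b+t(x-b)$ with $0<t\le1$. The right side of (2.2) vanishes. By convexity of $g_b$, the left side is at least
$$
t\Big[\min_{u\in J(b+t(x-b))}\langle u,b-x\rangle+g_b(b)-g_b(x)\Big].
$$
By (H$_1$) the bracket is lower semi-continuous in $t\in[0,1]$. It equals $S(b,x)>0$ at $t=0$, so it is positive for small $t$.

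(iii) Suppose that $\sum\lambda_i(x_i-b)=0$ for a probability vector $\lambda$. Let $a_i,t_i$ satisfy (2.2) for $(b,x_i)$, and let $\nu$ be the probability vector proportional to $(\lambda_i/t_i)$. Put
$$
z=\sum\nu_ia_i,\qquad r=\sum\nu_i\|a_i-b-t_i(x_i-b)\|.
$$
Since $\sum\nu_it_i(x_i-b)=0$, we have $\|z-b\|\le r$. Average (2.2) with the weights $\nu_i$, and use the convexity of $d(\cdot,L(b))$ and Lemma 2.1:
$$
\begin{aligned}
2cr&<\sum\nu_iT(b,a_i)+c\Big[d(b,L(b))-\sum\nu_id(a_i,L(b))\Big]\\
&\le\sum\nu_iT(z,a_i)+c\|b-z\|+c\big[d(b,L(b))-d(z,L(b))\big]\\
&\le2c\|b-z\|\le2cr.
\end{aligned}
$$
This is a contradiction. $\square$

## 3. Generalized quasi-variational inequalities for operators upper hemi-continuous along flats

**Theorem 3.1.** *Let $A$ be a nonempty convex subset of the Euclidean space $\mathbb R^n$, and let $(J,g,L)$ be admissible. Let $1\le k\le n$ and $k+m\ge n+1$. Suppose that*

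(1) *condition (H$_k$) holds;*

(2) *condition (K$_m$) holds;*

(3) *there are a nonempty compact set $K\subset A$ and a point $a_0\in A$ such that, for all $b\in A\setminus K$,*
$$
a_0\in L(b),\qquad \min_{w\in J(b)}\langle w,b-a_0\rangle+g(b)-g(a_0)>0.
$$

*Then there is $\hat b\in K$ such that*

(a) *$\hat b\in L(\hat b)$;*

(b) *some $\hat w\in J(\hat b)$ satisfies $\langle\hat w,\hat b-a\rangle+g(\hat b)-g(a)\le0$ for all $a\in L(\hat b)$.*

For compact $A$, hypothesis (3) holds with $K=A$.

*Proof.* Suppose that $K$ contains no solution. By Lemma 2.2, for each $b\in K$ there is $x\in A$ with $S(b,x)>0$. By (3), $S(b,a_0)>0$ for $b\in A\setminus K$.

**Step 1.** We choose a grid.

By Lemma 2.3, the sets $V_x=\{b\in A:(b,x)\in\Omega\}$ are open in $A$, they cover $K$, and $V_{a_0}\supset A\setminus K$. By compactness of $K$, there are a finite set $B_0\subset A$ containing $a_0$ and a number $\rho>0$ such that every subset of $A$ of diameter at most $\rho$ lies in $V_x$ for some $x\in B_0$. Indeed, for subsets meeting $K$ this is the Lebesgue number argument, and all other subsets lie in $V_{a_0}$.

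Divide $\mathbb R^n$ into the standard grid of closed cubes of diameter $\rho/3$. Let $X$ be the intersection of $A$ with the union of all $k$-dimensional faces of these cubes. The set $X$ is closed in $A$.

**Step 2.** We construct a finite set $B_1\subset A$ and a continuous map $F:A\to co(B_1)$ such that the open set
$$
U_0=\{b\in A:(b,F(b))\in\Omega\}
$$
contains $X$.

If $X$ is empty, take $F\equiv a_0$. Otherwise fix $x\in A$. For $b,b'\in A$ we have
$$
\Big|\min_{w\in J(b')}\langle w,b'-x\rangle-\min_{w\in J(b')}\langle w,b-x\rangle\Big|\le c\|b'-b\|.
$$
Together with (H$_k$), this shows that $S(\cdot,x)$ is lower semi-continuous on the intersection of $A$ with each $k$-dimensional face. These faces are closed and form a locally finite family, so $S(\cdot,x)$ is lower semi-continuous on $X$.

The sets $\{b\in X:S(b,x)>0\}$ are therefore open in $X$. Finitely many of them cover the compact set $X\cap K$, and the one with $x=a_0$ covers $X\setminus K$. Let $B_1$ be the resulting finite set of points $x$, and let $(\pi_x)_{x\in B_1}$ be a subordinate continuous partition of unity on $X$. Put $F(b)=\sum_x\pi_x(b)x$. By concavity, $S(b,F(b))>0$ for $b\in X$.

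Extend $F$ to $A$ by Tietze's theorem, and compose with the nearest-point projection onto $co(B_1)$. Lemma 2.3(ii) gives $X\subset U_0$.

**Step 3.** We cover $A\setminus X$ by small open sets, at most $n-k$ of which contain any given point.

Let $\sigma$ be a closed face of the grid of dimension $j$, where $k<j\le n$. Let $\sigma^*$ be the union of all other closed faces of dimension $j$, and put
$$
U_\sigma=\{b\in A:d(b,\sigma)<d(b,\sigma^*)\}.
$$
This set is open in $A$ and contains every point of $A$ in the relative interior of $\sigma$. Hence the sets $U_\sigma$ cover $A\setminus X$. Distinct faces of the same dimension give disjoint sets, so each point belongs to at most $n-k$ of them.

Every point of $\mathbb R^n$ is within $\rho/3$ of a face of dimension $j$. Thus $U_\sigma$ lies within $\rho/3$ of $\sigma$. It follows that the family is locally finite and that $\operatorname{diam}U_\sigma\le\rho$. By Step 1, choose $x_\sigma\in B_0$ with $U_\sigma\subset V_{x_\sigma}$.

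**Step 4.** Let $\{\delta_0,\delta_\sigma\}$ be a continuous partition of unity on $A$ subordinate to $\{U_0,U_\sigma\}$. Define
$$
\Phi(b)=\delta_0(b)F(b)+\sum_\sigma\delta_\sigma(b)x_\sigma.
$$
This map is continuous and takes its values in the polytope $co(B_0\cup B_1)\subset A$. By Brouwer's theorem it has a fixed point $b$.

At most $n-k+1\le m$ of the coefficients are nonzero at $b$. Each point $x$ that occurs with a nonzero coefficient satisfies $(b,x)\in\Omega$. This contradicts Lemma 2.3(iii). $\square$

When (K$_m$) holds for all $m$, no grid is needed and the dimension plays no role.

**Theorem 3.2.** *Let $A$ be a nonempty convex subset of a real normed space, and let $(J,g,L)$ be admissible. Suppose that*

(1) *condition (H$_1$) holds;*

(2) *condition (K$_m$) holds for every $m$;*

(3) *there are a nonempty compact set $K\subset A$ and a point $a_0\in A$ such that $a_0\in L(b)$ and $T(b,a_0)>0$ for all $b\in A\setminus K$.*

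*Then (1.1) has a solution $\hat b\in K$.*

*Proof.* Suppose not. By Lemmas 2.2 and 2.3, finitely many of the open sets $V_x=\{b:(b,x)\in\Omega\}$ cover $K$. Taking $a=x=a_0$ and $t=1$ in (2.2) shows that $V_{a_0}\supset A\setminus K$.

Let $(\delta_x)$ be a partition of unity subordinate to the resulting finite cover of $A$. The map $b\mapsto\sum_x\delta_x(b)x$ takes its values in a polytope contained in $A$, so it has a fixed point. This contradicts Lemma 2.3(iii). $\square$

The next example shows that the cases $k<n$ of Theorem 3.1 apply to operators outside both classical settings.

**Example 3.3.** Let $n\ge2$, let $A$ be the closed ball of radius $4$ about the origin of $\mathbb R^n$, and let $g=0$. We construct a bounded operator $J$ with compact convex values that satisfies (H$_{n-1}$) and (K$_n$), fails (K$_{n+1}$), and contains no operator with closed graph and nonempty values.

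For $j\ge1$ put $\tau_j=4^{-j}$, and let $Q_j$ be the closed ball with center $(\tau_j,\tau_j^2,\dots,\tau_j^n)$ and radius $\tau_j^{n+1}$. These balls are disjoint, lie in the open unit ball, and converge to $0$. Each hyperplane through $0$ meets only finitely many of them.

Let $\chi:\mathbb R^n\to[0,1]$ be continuous, equal to $1$ on the unit ball and to $0$ for $|x|\ge2$. Put $\psi_0=0$. Define $\psi_{r+1}$ to be $0$ outside the balls $Q_j$, and on each $Q_j$ to be the copy of $\chi+\psi_r$ obtained by scaling and translating $\{|x|\le2\}$ onto $Q_j$. By induction, $\psi=\psi_n$ takes values in $[0,n]$ and is continuous on every hyperplane. The same induction gives $0\in D_0$, where
$$
D_n=\psi^{-1}(n),\qquad D_i=\psi^{-1}(i)\cap\overline{D_{i+1}}\quad(0\le i<n).
$$

Let $e_0,\dots,e_n$ be unit vectors with $\langle e_i,e_j\rangle=-1/n$ for $i\ne j$, and let $\Gamma=\bigcup_i[0,e_i]$. Choose a continuous path $\gamma:[0,n]\to\Gamma$ with $\gamma(i)=e_i$. Put $f=\gamma\circ\psi$ on the unit ball, so that $f=e_0$ near the unit sphere. Extend $f$ continuously over the rest of $A$, with values in $\Gamma$ and with $f(-3e_i)=e_i$. Let $J(a)$ be the closed ball with center $f(a)$ and radius $\theta=\sqrt{1-n^{-2}}$.

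Condition (H$_{n-1}$) is clear. Any $n$ points of $\Gamma$ lie in $\bigcup_{j\ne i}[0,e_j]$ for some $i$, and are then within $\theta$ of $-e_i/n$. So any $n$ values of $J$ have a common point, which gives (2.1) with $m=n$. On the other hand, $T(0,-3e_i)=3(1-\theta)>0$ for all $i$, so (K$_{n+1}$) fails.

Finally, suppose that $J_0\subset J$ has closed graph and nonempty values. Let $C_i$ be the closed ball with center $e_i$ and radius $\theta$. By compactness and downward induction on $i$, the set $J_0(x)$ meets $C_i\cap\dots\cap C_n$ for every $x\in D_i$. But $C_0\cap\dots\cap C_n$ is empty, since the average of $|w-e_i|^2$ is $|w|^2+1>\theta^2$. This contradicts $0\in D_0$.

## 4. Variational inequalities without solutions

In this section $G$ is a Hilbert space with norm $|\cdot|$, identified with its dual. We take $g=0$ and $L\equiv A$. For $m\ge1$ put
$$
\varepsilon=\frac1{32m},\qquad\theta=1-\frac1{128m^2}.
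$$
Note that $1-4\varepsilon^2>\theta^2$.

Suppose that $G=\mathbb R^m\oplus Z$ is an orthogonal sum with $Z\ne\{0\}$, and write its points as $x=(t,y)$. Let $A\subset G$ be convex and let $Y:A\to Z$. We call a flat $E$ *regular for $Y$* if, for every $p=(t_0,y_0)\in A\cap E$ with $Y(p)=0$, there are $C,q>0$ such that
$$
|t-t_0|^q\le C|Y(x)|\quad\text{for all }x=(t,y)\in A\cap E\text{ near }p.\tag{4.1}
$$

**Lemma 4.1.** *Suppose that $x\mapsto Y(x)-y$ is $\varepsilon$-Lipschitz on $A$. Then there is a map $f=(f',f''):A\to\mathbb R^m\oplus Z$ with $|f|\equiv1$ such that*

(i) *$f''(x)$ is a non-negative multiple of $Y(x)$, and $\langle f'(x),t\rangle\ge-\varepsilon$;*

(ii) *the restriction of $f$ to $A\cap E$ is continuous for every flat $E$ that is regular for $Y$;*

(iii) *for every convex combination $b=\sum_{j=1}^m\lambda_ja_j$ of points of $A$,*
$$
\sum_j\lambda_j\langle f(a_j),b-a_j\rangle\le\theta\sum_j\lambda_j|b-a_j|.
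$$

*Proof.* Let $e_0,\dots,e_m\in\mathbb R^m$ be unit vectors with $\langle e_i,e_j\rangle=-1/m$ for $i\ne j$. Their sum is zero. If $Y(x)\ne0$, put
$$
s=\frac{\varepsilon}{2m\log(3+1/|Y(x)|)},\qquad \ell_i=\langle e_i,t\rangle+2is,\qquad
\alpha_i=\min\Big\{1,\ \frac1s\big(\ell_i-\max_{j\ne i}\ell_j\big)^+\Big\}.
$$
At most one $\alpha_i$ is nonzero. With $\alpha=\sum_i\alpha_i\in[0,1]$, define
$$
f(x)=\Big(\sum_i\alpha_ie_i,\ \sqrt{1-\alpha^2}\,\frac{Y(x)}{|Y(x)|}\Big).
$$
If $Y(x)=0$, define $f(x)=(e_{i(t)},0)$, where $i(t)$ is the largest index maximizing $\langle e_i,t\rangle$. In both cases $|f(x)|=1$.

(i) We have $\max_j\langle e_j,t\rangle\ge0$, which settles the case $Y(x)=0$. If $Y(x)\ne0$ and $\alpha_i>0$, then $\langle e_i,t\rangle\ge\max_j\langle e_j,t\rangle-2ms\ge-\varepsilon$.

(ii) The map $f$ is continuous on the relatively open set $\{Y\ne0\}$. Let $p=(t_0,y_0)\in A\cap E$ with $Y(p)=0$, and put $i=i(t_0)$. If $x\in A\cap E$ is near $p$ and $Y(x)=0$, then $t=t_0$ by (4.1), so $f(x)=f(p)$.

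Now let $x\to p$ in $A\cap E$ with $Y(x)\ne0$. Then $s\to0$, and (4.1) gives $|t-t_0|/s\to0$. Let $j\ne i$. If $\langle e_j,t_0\rangle<\langle e_i,t_0\rangle$, then $(\ell_i-\ell_j)/s\to\infty$. Otherwise $j<i$, and $(\ell_i-\ell_j)/s\to2(i-j)\ge2$. Hence $\alpha_i=1$ and $f(x)=f(p)$ for $x$ near $p$.

(iii) Discard the indices with $\lambda_j=0$ or $a_j=b$; we may assume that some remain. Put $r_j=|b-a_j|$, $v_j=(b-a_j)/r_j$ and $f_j=f(a_j)$. Let $\mu$ be the probability vector proportional to $(\lambda_jr_j)$. Then $\sum\mu_jv_j=0$, and so
$$
\Big|\sum\mu_jf_j\Big|\le\Delta:=\sum\mu_j|v_j-f_j|.\tag{4.2}
$$
We shall bound $\Delta$ from below.

The Lipschitz hypothesis gives
$$
Y(b)=Y(a_j)+r_jf_j''+r_j\xi_j,\qquad|\xi_j|\le|v_j-f_j|+\varepsilon.
$$
Choose a unit vector $\omega\in Z$ with $\langle Y(b),\omega\rangle=|Y(b)|$. Since $f_j''$ is a non-negative multiple of $Y(a_j)$,
$$
|Y(a_j)|+r_j|f_j''|-r_j|\xi_j|\le|Y(b)|\le|Y(a_j)|+r_j\langle f_j'',\omega\rangle+r_j|\xi_j|.
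$$
Thus $|f_j''|\le\langle f_j'',\omega\rangle+2|\xi_j|$. Averaging and using (4.2), we obtain
$$
\sum\mu_j|f_j''|\le3\Delta+2\varepsilon.\tag{4.3}
$$

Since $1-\alpha\le\sqrt{1-\alpha^2}$, for each $j$ there is an index $i_j$ with $|f_j'-e_{i_j}|\le|f_j''|$. At most $m$ indices $i_j$ occur, so some $i\in\{0,\dots,m\}$ differs from all of them. By (4.2) and (4.3),
$$
\frac1m=-\Big\langle\sum\mu_je_{i_j},e_i\Big\rangle\le\Big|\sum\mu_je_{i_j}\Big|\le4\Delta+2\varepsilon.
$$
Hence $\Delta\ge1/(8m)$, and
$$
\sum\mu_j\langle f_j,v_j\rangle=1-\frac12\sum\mu_j|v_j-f_j|^2\le1-\frac{\Delta^2}2\le\theta.
$$
Multiplication by $\sum\lambda_jr_j$ gives (iii). $\square$

In $\mathbb R^{m+k}$ we need a map $Y$ for which every $k$-dimensional flat is regular. The following polynomials, and the reduction of monomials in the proof, come from Dvir and Lovett [14]. We include the argument because we need a quantitative conclusion.

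**Lemma 4.2.** *Let $1\le k<n$ and $d_j=n+1-j$. Define $P:\mathbb R^n\to\mathbb R^k$ by*
$$
P_i(x)=\sum_{j=1}^nj^{\,i-1}x_j^{d_j},\qquad i=1,\dots,k.
$$
*The derivative of $P$ at $\mathbf 1=(1,\dots,1)$ is onto. For every $k$-dimensional flat $E$ and every $p\in E$, there are $C,q>0$ such that $|x-p|^q\le C|P(x)-P(p)|$ for all $x\in E$ near $p$.*

*Proof.* Any $k$ columns of the Vandermonde matrix $(j^{\,i-1})$ are linearly independent. This gives the first assertion.

Let $j_1<\dots<j_k$ be the indices $j$ for which $x_j$ is not, on $E$, an affine function of $x_1,\dots,x_{j-1}$. The functions $z_l=x_{j_l}$ are affine coordinates on $E$. Every other $x_j$ is an affine function of those $z_l$ with $j_l<j$. Give $z_l$ the weight $1/d_{j_l}$, and extend weights additively to monomials. The degrees $d_j$ are strictly decreasing. Hence, for $j\notin\{j_1,\dots,j_k\}$, all monomials of $x_j^{d_j}$ have weight less than $1$.

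Let $I\subset\mathbb R[z_1,\dots,z_k]$ be the ideal generated by the restrictions to $E$ of the polynomials $P_i-P_i(p)$. Inverting the submatrix with columns $j_1,\dots,j_k$, we find that each $z_l^{d_{j_l}}$ is congruent modulo $I$ to a combination of monomials of weight less than $1$. So any monomial divisible by some $z_l^{d_{j_l}}$ is congruent to a combination of monomials of smaller weight. Only finitely many monomials have weight below a given bound, so this reduction terminates. Therefore $\mathbb R[z_1,\dots,z_k]/I$ is finite-dimensional.

Consequently, for each $l$ there is a nonzero polynomial $R_l$ in one variable with $R_l(z_l)\in I$. For suitable constants and all $x\in E$ near $p$,
$$
|z_l(x)-z_l(p)|^q\le C_1|R_l(z_l(x))|\le C_2|P(x)-P(p)|.
$$
Since the $z_l$ are affine coordinates on $E$, the lemma follows. $\square$

**Theorem 4.3.** *Let $k,m\ge1$ and $k+m\le n$. Let $A\subset\mathbb R^n$ be compact and convex with nonempty interior. Then there is an operator $J:A\to2^{\mathbb R^n}$ with bounded range such that*

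(a) *the values of $J$ are closed balls of one fixed radius, whose centers vary continuously on $A\cap E$ for every flat $E$ of dimension at most $k$; in particular, (H$_k$) holds;*

(b) *condition (K$_m$) holds with $g=0$;*

(c) *there are no $b\in A$ and $w\in J(b)$ with $\langle w,b-a\rangle\le0$ for all $a\in A$.*

*Proof.* Increasing $m$ strengthens (b), so we assume $m=n-k$. After a translation and a dilation, $A$ contains the ball of radius $2$ about $0$.

**Step 1.** We construct $J$.

Let $D$ be the derivative of $P$ at $\mathbf 1$. Identify $\ker D$ isometrically with $\mathbb R^m$, and put $Z=(\ker D)^\perp$. For $\eta>0$ define
$$
Y(x)=\eta^{-1}(D|_Z)^{-1}\big(P(\mathbf 1+\eta x)-P(\mathbf 1)\big).
$$
We have $Y(0)=0$. As $\eta\to0$, the derivative of $Y$ tends to the projection $(t,y)\mapsto y$, uniformly on $A$. Fix $\eta$ so small that $Y(x)-y$ is $\varepsilon$-Lipschitz and has norm at most $\varepsilon$ on $A$. By Lemma 4.2, every flat of dimension at most $k$ is regular for $Y$.

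Let $f$ be given by Lemma 4.1. By part (i) of that lemma,
$$
\langle f(x),x\rangle\ge-\varepsilon+\langle f''(x),Y(x)\rangle-\varepsilon\ge-2\varepsilon.\tag{4.4}
$$
Put $N(x)=2(|x|-1)^+x/|x|$, with $N(0)=0$. This is the gradient of the squared distance to the unit ball, so it is continuous and monotone. Let $F=f+N$, and let $J(x)$ be the closed ball with center $F(x)$ and radius $\theta$. Then $J(A)$ is bounded and (a) holds.

**Step 2.** We prove (b).

Here $T(b,a)=\langle F(a),b-a\rangle-\theta|b-a|$. If $b=\sum_{j=1}^m\lambda_ja_j$, monotonicity of $N$ gives
$$
\sum\lambda_j\langle N(a_j),b-a_j\rangle\le\sum\lambda_j\langle N(b),b-a_j\rangle=0.
$$
Together with Lemma 4.1(iii), this is (2.1).

**Step 3.** We prove (c).

If $b$ is an interior point of $A$, a solution must have $w=0$, so that $|F(b)|\le\theta$. But $|F(b)|=1$ when $|b|\le1$. When $|b|>1$, inequality (4.4) gives
$$
|F(b)|^2\ge1-4\varepsilon|N(b)|+|N(b)|^2\ge1-4\varepsilon^2>\theta^2.
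$$
If $b$ is a boundary point, then $|b|\ge2$ and $|N(b)|\ge2$. Every $w\in J(b)$ then satisfies $\langle w,b\rangle\ge(2-1-\theta)|b|>0$, so the inequality fails at $a=0$. $\square$

**Theorem 4.4.** *Let $A=\{x\in\ell^2:|x_j|\le2^{-j}\text{ for all }j\}$ be the Hilbert cube, and let $m\ge1$. There is an operator $J:A\to2^{\ell^2}$ with bounded range which satisfies (b) and (c) of Theorem 4.3, and satisfies (a) for every finite $k$.*

*Proof.* After a dilation, $A=A'\times A''\subset\mathbb R^m\oplus Z$, where the box $A'$ contains the ball of radius $2$ about $0$. Index the coordinates of $Z$ by the pairs $(i,l)$ with $1\le i\le m$ and $l\ge2$. Define
$$
\varphi(t)=(c_{il}t_i^l)_{i,l},\qquad Y(t,y)=y-\varphi(t).
$$
Choose the numbers $c_{il}>0$ so small that $\varphi(A')\subset A''$ and $\varphi$ is $\varepsilon$-Lipschitz on $A'$.

Let $E$ be a flat of finite dimension $k$, and fix $i$. The $k+2$ affine functions $1,t_i,y_{i2},\dots,y_{i,k+1}$ are linearly dependent on $E$. Substitute $y_{il}=Y_{il}+c_{il}t_i^l$ into a nontrivial relation between them. This gives a nonzero polynomial $R_i$ with $|R_i(t_i)|\le C|Y(x)|$ on $A\cap E$. Hence $E$ is regular for $Y$.

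Take $f$ from Lemma 4.1, and let $N$ be the map of the preceding proof, now on $\mathbb R^m$. Put $F(t,y)=f(t,y)+(N(t),0)$, and let $J(x)$ be the closed ball with center $F(x)$ and radius $\theta$. Boundedness, (a) and (b) follow as before.

To prove (c), let $b=(t,y)\in A$ and $w\in J(b)$. If $t$ is on the boundary of $A'$, then $a=(0,y)$ gives $\langle w,b-a\rangle\ge(1-\theta)|t|>0$.

If $t$ is in the interior of $A'$, then Lemma 4.1(i) gives $|F(b)|^2\ge1-\varepsilon^2>\theta^2$, by the computation in Step 3 above. The $Z$-component of $F(b)$ is a non-negative multiple of $y-\varphi(t)$, and $\varphi(t)\in A''$. So $a=b-\tau F(b)$ belongs to $A$ for small $\tau>0$, and
$$
\langle w,b-a\rangle\ge\tau|F(b)|\big(|F(b)|-\theta\big)>0.\qquad\square
$$

Taking $k=1$ and $m=2$ in Theorems 3.1 and 4.3, we obtain the following.

**Corollary 4.5.** *Let $A\subset\mathbb R^n$ be compact and convex with nonempty interior. Upper hemi-continuity along line segments and condition (1.2) guarantee a solution of (1.1) for all admissible triples $(J,0,L)$ if and only if $n\le2$.*

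**Remark 4.6.** (1) Consider [5, Theorem 3.2] for a real normed space paired with its dual, and for a Lipschitz convex perturbation. In this setting our Theorem 3.2 removes hypothesis (7) of that theorem, which requires points of upper semi-continuity of $J$ in the full topology. It also removes the boundedness of $A$. The openness of the set $\Sigma$ in [5, Theorem 3.1], an assumption going back to [19], is not needed either.

(2) On compact convex sets in $\mathbb R^n$, Theorem 3.1 further reduces the KKM hypothesis of [5] to sets of $n$ points. For $n\ge2$, Theorem 4.3 shows that $n-1$ points do not suffice. By Theorem 4.4, no reduction to a fixed number of points is possible on the Hilbert cube.

(3) The coercivity condition of Theorem 3.1 is stated in terms of $J(b)$, while that of Theorem 3.2 is stated in terms of $J(a_0)$, as in [5]. Both are vacuous for $K=A$. We make no claim about operators with unbounded range, non-normable spaces, or the kernels $\beta(b,a)\ne b-a$ allowed in [5, Theorem 3.1].
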